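# Feature selection under differential under-reporting: A sharp threshold for generic identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Misreporting is differential when it depends on the outcome. For a single exposure it can create, hide or reverse an association. We show that several exposures, analysed jointly, can reveal which of them matter without validation data.

We consider $n$ binary features with a positive distribution and a correctly recorded binary outcome. Reporting behaviour may depend on the outcome and be correlated across questions. It must be independent of the true features given the outcome, and its law must lie in a given model of dimension $k$.

Suppose a feature changes the risk in $\nu$ configurations of the other features. If $k<\nu$, then for almost every feature distribution no under-reporting mechanism in the model can explain that feature away, whatever the form of the risk function. The threshold is sharp for every $\nu$, as weak effects show, and $k<\nu/2$ suffices when false positives are also allowed. Hence, in under-reported data, a Markov blanket of size $d$ is generically identified when $k<2^{n-d}$.

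Under further stated conditions we recover the directions of the effects and, given the prevalences, the mutual information terms used to rank features. For main-effects logistic risk and independent under-reporting we give an exact criterion and a closed-form correction: three features generically suffice, and two never do.

*Keywords:* Under-reporting; Recall bias; Markov blanket; Identifiability; Mutual information

## 1. Introduction

Differential misreporting occurs when the accuracy of an answer depends on the outcome under study. A mother whose infant had a low birth weight may search her memory more carefully than other mothers, or may be less willing to admit that she smoked. Either behaviour produces an association between reported smoking and birth weight, even if smoking has no effect.

Sechidis et al. [1] developed tests, mutual information estimators and feature rankings for under-reported variables. Their corrections need the true prevalences, and assume that misreporting is non-differential and independent across questions. They leave three problems open: differential under-reporting, correlated mechanisms, and conditioning on under-reported variables, which Markov blanket discovery requires.

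The first problem looks hopeless, because for one exposure the data cannot separate an effect from a difference in reporting. Existing remedies therefore bring in validation samples, repeated measurements, instruments or bounds on the error rates.

We use the other questions in the same survey instead, even though they are misreported too. Concealing one exposure does not alter the answers about the others. A real effect does alter their distribution among cases, because it favours respondents with that exposure, and exposures are dependent. Errors in the other answers can imitate part of this change. Our main theorem says that imitating all of it generically costs one parameter for each configuration in which the exposure has an effect.

Within the model of Section 2.2, our contributions are as follows.

- **Testing: Section 3** proves this threshold for under-reporting, shows that it is sharp, and extends it to two-sided errors with the loss of a factor of two. No form is assumed for the risk function. For compact reporting models we obtain a selection rule that controls false discoveries for every feature distribution, and recovers the blanket for almost every one below the threshold.
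- **Estimation: Section 4** treats under-reporting with sparse or main-effects risk functions. It identifies the signs of the effects and, given the prevalences, relevance, redundancy and conditional mutual information terms. In the main-effects case this includes mechanisms correlated through a latent class.
- **Selection: Section 5** recovers a small blanket from a number of samples logarithmic in $n$. It needs explicit effect and dependence conditions, and an outcome that acts multiplicatively on the reporting probabilities.

## 2. Background material

### 2.1. Differential misreporting as a misclassification bias problem

The effect of misclassification on a $2\times2$ table has been studied since Bross [2]. In the differential case the odds ratio is not identified, and the usual responses are priors [3], sensitivity analysis [4] and bounds on the recall probabilities [5].

Point identification without validation data has relied on additional structure. Several conditionally independent measurements of the same variable give a latent class model [6,7], in which the error rates may differ between groups [8]. Manuel et al. [9] use instruments. Adams et al. [10] identify one under-reported exposure from a parametric propensity model, assuming non-differential errors and correctly measured covariates.

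For structure learning, Goel et al. [11] learn Ising models under independent flips of known rate. Dai et al. [12] test conditional independence after deleting the records with zeros in the conditioning variables, assuming that each dropout depends only on its own variable. Their extension to other mechanisms also deletes the zeros of the tested variables, which for a binary feature leaves a constant. We borrow from [1,12] the observation that a positive report can be trusted.

We know of no earlier result that identifies a Markov blanket when every feature is measured once, with unknown outcome-dependent errors.

### 2.2. Differential misreporting as a missing data problem

Let $X\in\{0,1\}^n$ have a strictly positive distribution $p$. We identify binary vectors with subsets of $[n]$, and write $S+j$ for $S\cup\{j\}$. The outcome $Y$ is binary, with risk function $f(x)=P(Y=1\mid X=x)\in(0,1)$ and odds $o=f/(1-f)$. The true tables of controls and cases are
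$$p_0=(1-f)\,p,\qquad p_1=f\,p=o\,p_0 .$$

The *Markov blanket* $B=B(f)$ is the set of coordinates on which $f$ depends. When attention is on feature $j$, we write $x=(x_j,z)$ and call $z$ a *context*. Define
$$\nu_j=\#\{z: f(1,z)\ne f(0,z)\}.$$
Every $j\in B$ has $\nu_j\ge 2^{n-|B|}$. In a *main-effects* model, $\ln o(x)=w_0+\sum_i w_ix_i$, every $j\in B$ has $\nu_j=2^{n-1}$.

Each respondent has an unobserved response type $M\in\{\mathsf t,0,1\}^n$. The report is $\widetilde X_i=X_i$ if $M_i=\mathsf t$, and $\widetilde X_i=M_i$ otherwise. We assume throughout that
$$M\perp\!\!\!\perp X\mid Y,\qquad P(M=(\mathsf t,\dots,\mathsf t)\mid Y=y)>0\quad(y=0,1).$$
Thus $M$ may depend on $Y$, and its coordinates may depend on one another.

A *mechanism* is the pair $K=(K_0,K_1)$ of matrices $K_y(\tilde x,x)=P(\widetilde X=\tilde x\mid X=x,Y=y)$. Put
$$m^y_S=P(M_i=\mathsf t\text{ for all } i\in S\mid Y=y)>0 .$$
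The conditional mean of $\prod_{i\in S}\widetilde X_i$ given $(x,y)$ is $m^y_S\prod_{i\in S}x_i$ plus terms of lower degree. So $K_y$ is invertible.

The mechanism is *under-reporting* if no $M_i$ can equal $1$. In that case
$$P(\widetilde X_S=1,\,Y=y)=m_S^y\,P(X_S=1,\,Y=y). \tag{1}$$

A *reporting model* is any set $\mathcal K$ of mechanisms that contains the true one. Its dimension $k$ is its Hausdorff dimension, so a smooth family with $k$ parameters has dimension at most $k$.

Our main example is under-reporting with $L$ latent classes, which can represent levels of perceived stigma:
$$m_S^y=\sum_{l=1}^L\pi_l^y\prod_{i\in S}s^y_{il},\qquad s^y_{il}\in(0,1]. \tag{2}$$
Here $\pi^y$ is a probability vector. The case $L=1$ is *independent* under-reporting, with sensitivities $s_i^y$.

**Definition 1** *(Explanation).* The observed table is $q=(K_0p_0,K_1p_1)$. An explanation of $q$ is a triple $(p',f',K')$, with $K'\in\mathcal K$, that has the same observed table.

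### 2.3. Background on generic identification

As in results on faithfulness [13] and latent class models [7], "almost every $p$" refers to Lebesgue measure on the simplex. Only $p$ is required to be generic. The risk function and the true mechanism are fixed and arbitrary, and the exceptional set may depend on them and on $\mathcal K$.

We use a standard dimension count, of the kind found in embedding theorems [14].

**Lemma 1** *(Exceptional sets). Let $Z\subseteq\mathbb R^a\times\mathbb R^D$ be semialgebraic, and suppose that every fibre $Z_\xi\subseteq\mathbb R^D$ has dimension at most $D-c$. If $\Xi\subseteq\mathbb R^a$ has Hausdorff dimension less than $c$, then $\bigcup_{\xi\in\Xi}Z_\xi$ is Lebesgue null.*

Appendix A.1 contains the proof.

## 3. Testing relevance in differential scenarios

A feature is explained away if some explanation leaves it out of the blanket. The competing risk function $f'$ is unrestricted, so it may shift the effect onto any interaction of the other features.

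**Theorem 1** *(Identification threshold). Fix $f$, a reporting model $\mathcal K$ of dimension $k$, the true mechanism $K\in\mathcal K$, and $j\in B(f)$. Suppose that either*

*(a) all mechanisms in $\mathcal K$ are under-reporting and $k<\nu_j$, or*

*(b) $k<\nu_j/2$.*

*Then for almost every $p$, every explanation of $q$ has $j\in B(f')$.*

Appendix A.2 contains the proof.

If the condition holds for all $j\in B$, the true blanket is the unique minimal blanket among all explanations, so it is determined by $q$. For under-reporting it is enough that $k<2^{n-|B|}$. Minimality cannot be dropped: every $K'$ near $K$ gives an explanation, usually with a larger blanket.

The permitted dimension is exponential in $n-|B|$, while common reporting models have far fewer parameters. In each row of the following table, all parameters may differ between cases and controls.

| Reporting model | Dimension at most | Theorem 1 covers every main-effects $f$ when |
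|---|---|---|
| Independent under-reporting | $2n$ | $n\ge5$ |
| Independent two-sided errors | $4n$ | $n\ge7$ |
| Under-reporting with $L$ classes | $2L(n+1)-2$ | $L\le 2^{n-2}/(n+1)$ |

One more parameter than Theorem 1(a) allows can defeat identification for every feature distribution.

**Proposition 1** *(Sharpness). Fix $j$ and $1\le\nu\le2^{n-1}$. Let $K$ be independent under-reporting with all sensitivities $1/2$. There are a set $\mathcal I$ of $\nu$ contexts and an under-reporting model $\mathcal K\ni K$ of dimension $\nu$ with the following property. Suppose that $f(1,z)=f(0,z)$ for $z\notin\mathcal I$, and that*
$$0<\left|\ln\frac{o(1,z)}{o(0,z)}\right|<\ln(1+3^{-n})\qquad(z\in\mathcal I).$$
*Then $\nu_j=\nu$, and for every $p$ some explanation has $j\notin B(f')$.*

Appendix A.3 contains the proof.

To turn Theorem 1 into a test, let $\mathcal K$ be compact. Let $\mathcal Q_j$ be the compact set of tables $(K_0'p_0',K_1'p_1')$ where $K'\in\mathcal K$ and $(p'_0,p'_1)$ is a nonnegative table of total mass one satisfying
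$$p_0'(1,z)\,p_1'(0,z)=p_0'(0,z)\,p_1'(1,z)\quad\text{for all }z. \tag{3}$$
Equation (3) says that $X_j\perp\!\!\!\perp Y\mid X_{-j}$. Let $\widehat q$ be the empirical table of $N$ independent records. With Euclidean distances, put
$$r_N=\frac{1+\sqrt{\ln(1/\alpha)}}{\sqrt N},\qquad \widehat B=\{j:\operatorname{dist}(\widehat q,\mathcal Q_j)>r_N\},\qquad \delta_j=\operatorname{dist}(q,\mathcal Q_j).$$

**Corollary 1** *(Valid selection). For every $p$ and $N$, $P(\widehat B\subseteq B)\ge1-\alpha$. If the condition of Theorem 1 holds for all $j\in B$, then for almost every $p$ we have $\delta_j>0$ for all $j\in B$. In that case $P(\widehat B=B)\ge1-\alpha$ as soon as $2r_N<\min_{j\in B}\delta_j$.*

*Proof.* We have $E\|\widehat q-q\|_2\le N^{-1/2}$, and changing one record changes this norm by at most $\sqrt2/N$. McDiarmid's inequality gives $\|\widehat q-q\|_2\le r_N$ with probability at least $1-\alpha$. For $j\notin B$ we have $q\in\mathcal Q_j$. For $j\in B$, Appendix A.2 excludes every solution of (3), including those with zero cells, so $q\notin\mathcal Q_j$. The triangle inequality gives both claims. □

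A generic statement does not say how small $\delta_j$ can be. The next result bounds it for a randomly drawn table.

**Theorem 2** *(Separation). Let $\Lambda\ge1$, and assume the following.*

- *$\mathcal K$ is an under-reporting model with $m^y_{[n]}\ge\sigma$ throughout. It is the image of $[0,1]^k$ under a map that is $\Lambda$-Lipschitz from $\ell_\infty$ to the norm $\max_y\|K_y\|_{1\to1}$.*
- *$f\le1-\eta$, and $|f(1,z)-f(0,z)|\ge\tau$ in $\nu\ge4k$ contexts of feature $j$.*
- *$p(x)=\omega_x/\sum_{x'}\omega_{x'}$, where the $\omega_x\in[0,1]$ are independent with densities at most $\Lambda$.*

*Then, with probability at least $1-2^{-\nu}$,*
$$\delta_j\ge\frac{\eta^8\sigma^6\tau^2}{10^7\,\Lambda^9\,2^{10n}} .$$

Appendix A.4 contains the proof. The constants are crude. They show that, for fixed $\eta,\tau$ and $\Lambda,\sigma^{-1}=2^{O(n)}$, a sample size polynomial in the number of cells suffices.

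## 4. Estimating mutual information in differential scenarios

This section concerns under-reporting. The directions of the effects need no prior knowledge. For their sizes we use the same knowledge as [1], namely the prevalences $\gamma_i=P(X_i=1)$.

### 4.1. Identifying directions, relevance and redundancy

We consider two settings.

- **Sparse:** $|B(f)|=d\ge1$, and explanations must have $|B(f')|\le d$. Put $\ell=2^d$ and $\nu=2^{n-d}$.
- **Main effects:** $f$ and $f'$ are main-effects models, with no sparsity required. Put $\ell=n+1$ and $\nu=2^{n-1}$.

**Theorem 3** *(Directions and sizes). Fix $f$ and $K$ in either setting, with an under-reporting model of dimension $k$.*

*(a) Suppose $k+\ell<\nu$. For almost every $p$, every explanation satisfies, for all $j$ and $z$,*
$$\operatorname{sign}\big(f'(1,z)-f'(0,z)\big)=\operatorname{sign}\big(f(1,z)-f(0,z)\big).$$

*(b) Suppose that the model is (2) and $k+\ell<2^{1-2L^2}\nu$. For almost every $p$, every explanation with the true prevalences has the following properties.*

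- *If $L=1$, it equals $(p,f,K)$.*
- *In the main-effects setting, for any $L$, it has $f'=f$ and gives the true joint law of $(X_B,X_i,Y)$ for every $i$.*

Appendix A.5 contains the proof.

When $L=1$, every mutual information and conditional mutual information is identified, and so are the MIM and mRMR scores used in [1]. With correlated mechanisms and main effects we obtain every relevance term $I(X_i;Y)$, every redundancy term $I(X_i;X_j)$ with $j\in B$, and every $I(X_i;Y\mid X_S)$ with $S\subseteq B$.

### 4.2. A closed-form correction and an exact criterion

Now let $f$ be a main-effects model and let under-reporting be independent, with all $s_i^y\in(0,1)$. Explanations are taken from the same class. Here we can replace "almost every" by a condition on the observed table.

Write $\widetilde\mu^y_S=P(\widetilde X_S=1\mid Y=y)$, and define
$$h_i^y=\frac{\widetilde\mu^y_{[n]\setminus i}}{\widetilde\mu^y_{[n]}},\qquad C_y(A)=\sum_{T\subseteq A}\frac{\widetilde\mu^y_{[n]\setminus T}}{\widetilde\mu^y_{[n]}}\prod_{i\in A\setminus T}(-h_i^y).$$
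For a pair, $C_0(\{i,j\})\neq0$ exactly when $X_i$ and $X_j$ are dependent among the controls who have all the other exposures.

**Definition 2** *(Anchored feature).* Let $\mathcal A=\{A:|A|\ge2,\ C_0(A)\ne0\}$. Feature $j$ is anchored if the indicator vectors satisfy $1_{\{j\}}=\sum_{A\in\mathcal A}\beta_A1_A$ for some real numbers $\beta_A$.

**Theorem 4** *(Exact criterion). The following hold for every positive $p$.*

*(a) If $j$ is anchored, put*
$$a_j=\prod_{A\in\mathcal A}\left(\frac{C_0(A)}{C_1(A)}\right)^{\beta_A},\qquad b_j=a_jh_j^1-h_j^0 .$$
*Then $b_j=(e^{w_j}-1)/s_j^0$. In particular, $q$ determines whether $w_j$ is positive, zero or negative. With $q_j^y=P(\widetilde X_j=1,Y=y)$, we also have*
$$s_j^0=\frac{a_jq_j^0+q_j^1}{a_j\gamma_j-b_jq_j^1},\qquad e^{w_j}=1+b_js_j^0,\qquad s_j^1=a_js_j^0e^{-w_j}. \tag{4}$$

*(b) If $j$ is not anchored, then $w'_j$ takes every value in an open interval around $w_j$ as the explanation varies. In particular, a null feature can be explained as harmful and as protective.*

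Appendix A.6 contains the proof. It determines the coordinatewise affine symmetries of a multilinear polynomial. A related question, about local symmetries of generic tensors, is studied in quantum information [15].

For $n\le2$ no feature is anchored. For $n\ge3$ and almost every $p$, all pairs belong to $\mathcal A$. Every feature is then anchored by a triangle, since
$$2\cdot1_{\{j\}}=1_{\{i,j\}}+1_{\{j,l\}}-1_{\{i,l\}}.$$

If all features are anchored and the prevalences are known, (4) and (1) recover the whole true table. For a fixed choice of the $\beta_A$ these formulas are smooth near $q$. By the delta method, the plug-in estimates of all mutual information terms are therefore $\sqrt N$-consistent.

**Example.** Take $n=3$ and $P(Y=1)=1/2$. Among controls, let $X$ be an equal mixture of $\mathrm{Bernoulli}(0.2)^{\otimes3}$ and $\mathrm{Bernoulli}(0.6)^{\otimes3}$.

| Feature | True odds ratio | $s^0$ | $s^1$ | Reported rate, controls | Reported rate, cases | $b_j$ |
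|---|---|---|---|---|---|---|
| 1 | 2 | 0.80 | 0.35 | 0.32 | 0.20 | 1.25 |
| 2 | 1 | 0.50 | 0.70 | 0.20 | 0.30 | 0 |
| 3 | 1 | 0.50 | 0.70 | 0.20 | 0.30 | 0 |

The reported rates make the only risk factor look protective and both null features look harmful. The last column, computed from $q$ alone, corrects all three conclusions. With $\gamma_1=17/35$, equation (4) returns the odds ratio $2$.

## 5. Selecting among many features

The test of Section 3 uses the full table. When $n$ is large we can use small margins instead, under explicit assumptions. Suppose that under-reporting satisfies
$$m_S^1/m_S^0=\prod_{i\in S}r_i\qquad\text{for some unknown }r_i>0. \tag{5}$$
This allows an arbitrarily correlated non-differential mechanism, followed by independent omissions at outcome-dependent rates. For distinct $i,j\notin T$, define
$$\psi(S)=\ln\frac{P(\widetilde X_S=1,Y=1)}{P(\widetilde X_S=1,Y=0)},$$
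$$\Gamma_{ij}(T)=\psi(T+i+j)-\psi(T+i)-\psi(T+j)+\psi(T).$$
Thus $\Gamma_{ij}(T)$ is the difference between cases and controls in the pointwise mutual information of two positive reports, given $\widetilde X_T=1$.

**Theorem 5** *(Logarithmic sample size). Assume (5), $|B|\le d$, and the following, with $w,\rho,\kappa>0$.*

1. *Each $j\in B$ has $|\ln o([n])-\ln o([n]\setminus j)|\ge w$.*
2. *For each $j\in B$ and each $T\supseteq B\setminus j$ with $j\notin T$ and $|T|\le2d-1$, some $i\notin T+j$ satisfies*
$$|P(X_j=1\mid X_{T+i}=1,Y=0)-P(X_j=1\mid X_T=1,Y=0)|\ge\rho .$$
3. *$P(\widetilde X_S=1,Y=y)\ge\kappa$ for both $y$ and all $|S|\le2d+1$.*

*Put $\tau=(1-e^{-w})\rho$. Accept a set $S$ with $|S|\le d$ if the empirical values satisfy $|\widehat\Gamma_{ij}(T)|<\tau/2$ for all $T\supseteq S$ with $|T|\le2d-1$ and all distinct $i,j\notin T$. If*
$$N\ge\frac{1200}{\kappa\tau^2}\,\ln\frac{4(n+1)^{2d+1}}{\alpha},$$
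*then with probability at least $1-\alpha$ the unique smallest accepted set is $B$.*

Appendix A.7 contains the proof.

No prevalence or sensitivity is needed, and $f$ may contain interactions. Condition 2 can hold with $\rho$ independent of $n$. For example, the control distribution of Section 4.2, extended to $n\ge2d+1$ features, allows $\rho=9^{-d}/4$. The constant $\kappa$ is typically exponentially small in $d$, and the search takes time $n^{O(d)}N$.

## 6. Conclusions and future work

Differential under-reporting cannot generically explain away a relevant feature unless the reporting model has at least as many dimensions as the feature has contexts with an effect. This bound is sharp and needs no parametric form for the risk. With sparse or main-effects risk functions and enough features, the directions of the effects are identified too. Under independent under-reporting, the prevalences then determine the whole true distribution.

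The results have limits. We assume that the outcome is recorded correctly and that response types are independent of the true features given the outcome. Generic identification can be weak in finite samples, for instance when the features are nearly independent. The general test requires a nonconvex minimisation, and we give no efficient algorithm for it. For two-sided errors, the threshold is located only between $\nu_j/2$ and $\nu_j$. Closing this gap, and allowing the outcome to be misreported as well, are natural next problems.

## Appendix A. Proofs of the theorems

Write $D=2^n$. Our exceptional sets of tables $p_0$ are invariant under positive scaling, and $p\mapsto(1-f)p$ is an invertible linear map. It therefore suffices to show that they are null in $\mathbb R^D$.

### A.1. Proof of Lemma 1

Partition $Z$ into finitely many $C^1$ cells [16, Chapters 3 and 7]. Each cell has a set of free coordinates, and is the $C^1$ image of an open set under the inverse of the projection onto those coordinates.

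Suppose that $e$ of the free coordinates of a cell lie among the last $D$. Its nonempty fibres are then cells of dimension $e$, so $e\le D-c$. The union of its fibres over $\Xi$ is a locally Lipschitz image of a subset of $\Xi'\times\mathbb R^e$, where $\Xi'$ is a coordinate projection of $\Xi$. This union has Hausdorff dimension at most $\dim\Xi+e<D$, so it is null. □

### A.2. Proof of Theorem 1

**Step 1: the equations.** For a table $g$, put $g^+(z)=g(0,z)+g(1,z)$ and $g^\bullet(z)=g(1,z)$.

Given $Y$ and $X_{-j}$, the reports of the other features do not depend on $X_j$. Hence $(K_yg)^+$ depends only on $g^+$. So every mechanism is block triangular in the coordinates $(g^+,g^\bullet)$, and so is $E_y=(K'_y)^{-1}K_y$:
$$(E_yg)^+=H_yg^+,\qquad (E_yg)^\bullet=G_yg^++F_yg^\bullet .$$
The blocks $H_y$ and $F_y$ are invertible.

Let $u=p_0^+$ and $v=p_0^\bullet$. Put $O_b=\operatorname{diag}(o(b,z))$ for $b=0,1$, and $\Delta=O_1-O_0$. The matrix $\Delta$ has rank $\nu_j$, and
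$$p_1^+=O_0u+\Delta v,\qquad p_1^\bullet=O_1v .$$

Tables that reproduce $q$ under $K'$ must be $p'_y=E_yp_y$. For them, (3) is equivalent to the vanishing of every
$$\Phi_z=(p_0')^\bullet(z)\,(p_1')^+(z)-(p_1')^\bullet(z)\,(p_0')^+(z).$$
Fix $K'$ and $u$. Then $(p_0')^+=H_0u$ is constant, and the other three factors are affine in $v$. So $\Phi_z$ is a polynomial in $v$ of degree at most two, whose homogeneous part of degree two is
$$(F_0v)_z\,(H_1\Delta v)_z . \tag{6}$$

**Step 2: reduction to linear spaces.** Take an irreducible component, of dimension $e\ge1$, of the complex zero set of the $\Phi_z$. By the projective dimension theorem [17, Theorem I.7.2], its closure meets the hyperplane at infinity in dimension $e-1$. All the forms (6) vanish there. The affine cone over this intersection has dimension $e$.

Hence the dimension of the zero set of the $\Phi_z$ is at most that of the zero set of (6). The latter is the union, over all sets $T$ of contexts, of the linear spaces
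$$V_T=\{v:(F_0v)_z=0\text{ for }z\in T,\quad (H_1\Delta v)_z=0\text{ for }z\notin T\}.$$

**Step 3: their codimension.** The first group of equations has rank $|T|$, and the second has rank at least $\nu_j-|T|$. So $V_T$ has codimension at least $\nu_j/2$.

For under-reporting, $K_y(\tilde x,x)=0$ unless $\tilde x\subseteq x$, and $K_y(x,x)=m_x^y>0$. Therefore $E_y$ is triangular for inclusion, with positive diagonal. It follows that $G_y=0$, and that $H_y$ and $F_y$ are the principal submatrices of $E_y$ on $x_j=0$ and $x_j=1$.

The square matrix defining $V_T$ takes its row $z$ from $F_0$ or from $H_1\Delta$, so it is triangular too. Its diagonal entry is nonzero whenever $\Delta(z,z)\ne0$. So $V_T$ has codimension at least $\nu_j$.

**Step 4: varying the mechanism.** Put $c=\nu_j$ in case (a) and $c=\nu_j/2$ in case (b). Let $Z$ be the set of pairs $(K',p_0)$ for which all $\Phi_z$ vanish. Here $K'$ ranges over all under-reporting mechanisms in case (a), and over all mechanisms in case (b). This set is semialgebraic.

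Steps 2 and 3 hold for every $u$, and real dimension is at most complex dimension. So each fibre $Z_{K'}$ has dimension at most $D-c$. Lemma 1 with $\Xi=\mathcal K$ shows that, for almost every $p$, no $K'\in\mathcal K$ gives a solution of (3). An explanation with $j\notin B(f')$ would give one. □

### A.3. Proof of Proposition 1

Let $\mathcal I$ consist of the first $\nu$ subsets of $[n]\setminus j$ in an ordering by increasing size. It is closed under taking subsets. Let $\mathcal K$ contain the under-reporting mechanisms with $m_S^y=2^{-|S|}$, except that $m^1_{S+j}$ is free for $S\in\mathcal I$. Under $K$ all types in $\{\mathsf t,0\}^n$ have positive probability, so this model has dimension $\nu$.

Put $\bar o(z)=p_1^+(z)/p_0^+(z)$, and define $p_0'=p_0$ and $p_1'=\bar o\,p_0$. The odds of this table do not depend on $x_j$. Moreover $(p_1')^+=p_1^+$, and $p_1'=p_1$ in all contexts outside $\mathcal I$.

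Let $\mu_U=\sum_{x\supseteq U}p_1(x)$, and define $\mu'_U$ likewise from $p_1'$. These agree unless $U=S+j$ with $S\in\mathcal I$. Set $m'_U=2^{-|U|}\mu_U/\mu'_U$ for cases, and leave the mechanism for controls unchanged. By (1), the observed table is reproduced.

It remains to check that $m'$ comes from a probability distribution. Since $\bar o(z)$ is a weighted average of $o(0,z)$ and $o(1,z)$, we have $|\mu_U/\mu'_U-1|<3^{-n}$. By Möbius inversion, the probability assigned to answering exactly the set $S$ truthfully is
$$\sum_{U\supseteq S}(-1)^{|U\setminus S|}m'_U>2^{-n}-3^{-n}\sum_{U}2^{-|U|}=0 .$$
These probabilities sum to $m'_\emptyset=1$. □

### A.4. Proof of Theorem 2

Let $\varepsilon$ be the claimed lower bound. The model has an $\varepsilon$-net with at most $(\Lambda/\varepsilon)^k$ members. By (1) and Möbius inversion, every mechanism in it satisfies $\|K_y^{-1}\|_{1\to1}\le D^2/\sigma$.

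Suppose $\delta_j<\varepsilon$, as witnessed by $K'$ and a table $p'$ satisfying (3). Let $K''$ be a net point within $\varepsilon$ of $K'$. Then
$$\sum_y\|K_yp_y-K_y''p_y'\|_1\le(\sqrt{2D}+1)\,\varepsilon\le2D\varepsilon .$$
So the table $\big((K''_y)^{-1}K_yp_y\big)_y$ is within $\varepsilon_1=2D^3\varepsilon/\sigma\le1$ of $p'$ in $\ell_1$. At this table every $|\Phi_z|$ is at most $6\varepsilon_1$.

The $\Phi_z$ are homogeneous of degree two in $p_0$, and $\sum_x\omega_x\le D$. Evaluating them at $K''$ and the unnormalised table $(1-f)\omega$ therefore gives
$$|\Phi_z|\le\varepsilon_2:=12D^5\varepsilon/\sigma\quad\text{for all }z. \tag{7}$$

We bound the probability of (7) for a fixed $K''$. Let $\mathcal I$ be the $\nu$ contexts in the hypothesis, and condition on the weights in all other contexts. Define $(u,v)$ from $(1-f)\omega$ as in A.2. For $z\in\mathcal I$ the pairs $(u_z,v_z)$ are independent, have densities at most $\Lambda^2/\eta^2$, and satisfy $u_z\in[0,2]$.

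For fixed $u$, triangularity shows that $\Phi_z$ depends only on the $v_{z'}$ with $z'\supseteq z$. By (6) it is quadratic in $v_z$, with leading coefficient $F_0(z,z)H_1(z,z)\Delta(z,z)$. For $z\in\mathcal I$ this has modulus at least $\sigma^2\tau$.

A value of $v_z$ satisfying (7) lies within $\sqrt{\varepsilon_2/(\sigma^2\tau)}$ of one of the two complex roots. Such values form a set of length at most $4\sqrt{\varepsilon_2/(\sigma^2\tau)}$. Integrate over the $v_z$, starting with the minimal contexts, and then over $u$. The probability of (7) is at most
$$\Big(8\Lambda^2\eta^{-2}\sqrt{\varepsilon_2/(\sigma^2\tau)}\Big)^{\nu}.$$
Since $k\le\nu/4$, a union bound over the net gives
$$P(\delta_j<\varepsilon)\le\left(\frac{589824\,\Lambda^9D^{10}\,\varepsilon}{\eta^8\sigma^6\tau^2}\right)^{\nu/4}\le2^{-\nu}.\qquad\square$$

### A.5. Proof of Theorem 3

In the sparse setting, Theorem 1 lets us assume $B(f')=B$. In both settings, the pairs $(K',o')$ then range over a set of dimension at most $k+\ell$.

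Put $\mu_S^y=P(X_S=1,Y=y)$ and $\lambda_S^y=m_S^y/m_S'^y>0$. By (1), the moments of an explanation are $\lambda_S^y\mu_S^y$.

Let $\partial_jo(S)=o(S+j)-o(S)$, and let $\partial_T$ denote the iterated difference over $T$. Expanding $o$ on the subcube $\{x\supseteq S\}$ gives
$$\mu_S^1=\sum_{U\supseteq S}\partial_{U\setminus S}\,o(S)\,\mu_U^0 .$$
The explanation satisfies the same identity with $o'$. Hence $W\mu^0=0$, where $W(S,U)=0$ unless $S\subseteq U$, and otherwise
$$W(S,U)=\lambda_S^1\,\partial_{U\setminus S}\,o(S)-\lambda_U^0\,\partial_{U\setminus S}\,o'(S).$$
We need two families of entries:
$$W(S,S)=\lambda_S^1\,o(S)-\lambda_S^0\,o'(S), \tag{8}$$
$$W(S,S+j)=\lambda_S^1\,\partial_jo(S)-\lambda_{S+j}^0\,\partial_jo'(S)\qquad(j\notin S). \tag{9}$$

The matrix $W$ is triangular, with diagonal (8). Its submatrix with rows omitting $j$ and columns containing $j$ is also triangular, with diagonal (9). So the rank of $W$ is at least the number of nonzero entries in (8), and at least the number in (9) for each fixed $j$.

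The map $p_0\mapsto\mu^0$ is linear and invertible. Apply Lemma 1 to the semialgebraic set defined by $\operatorname{rank}W\ge c$ and $W\mu^0=0$. This gives:

> If $k+\ell<c$, then for almost every $p$, every explanation has $\operatorname{rank}W<c$.

**Part (a).** If the signs of $\partial_jo$ and $\partial_jo'$ differ in one context, they differ in at least $\nu$ contexts. In each of these, (9) is nonzero. Take $c=\nu$.

**Part (b).** Call $x\mapsto\prod_i\theta_i^{x_i}$, with all $\theta_i>0$, a product function. We claim that a nonzero linear combination $g$ of $h$ product functions on $\{0,1\}^m$ is nonzero at no fewer than $2^{m-h+1}$ points.

The case $m=0$ is clear, and we use induction on $m$. If both restrictions $g(0,\cdot)$ and $g(1,\cdot)$ are nonzero, add their two bounds. Otherwise, let $\theta$ be the first factor of one of the product functions. The nonzero restriction is a multiple of $g(1,\cdot)-\theta g(0,\cdot)$, which is a combination of $h-1$ product functions on $\{0,1\}^{m-1}$. The bound follows in both cases.

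Clear the denominators $m'$ in (8) and (9). In the main-effects setting, each becomes a combination of $2L^2$ product functions of $S$. In the sparse setting the same holds on $\{0,1\}^{n-d}$ after fixing $S\cap B$, and (9) is identically zero for $j\notin B$.

Each family therefore either vanishes identically or has at least $c=2^{1-2L^2}\nu$ nonzero entries. So, for almost every $p$, all entries (8) and (9) vanish.

Take $S=\emptyset$ in (9), and eliminate $o'$ by (8). Since $\lambda^y_\emptyset=1$, we obtain
$$(1-\lambda^1_{\{j\}})\,o(\{j\})=(1-\lambda^0_{\{j\}})\,o(\emptyset).$$
So the two brackets have the same sign. Equality of the prevalences says that $\sum_y(1-\lambda^y_{\{j\}})\mu^y_{\{j\}}=0$. Hence $\lambda^0_{\{j\}}=\lambda^1_{\{j\}}=1$ for every $j$.

If $L=1$, then $\lambda^y_S=\prod_{j\in S}\lambda^y_{\{j\}}=1$, and the explanation is the truth.

In the main-effects setting, (8) shows that $o'$ and $o$ agree on $\emptyset$ and on all singletons, so $f'=f$. Then (8) gives $\lambda^0=\lambda^1$, and (9) gives $\lambda^y_{S+j}=\lambda^y_S$ for $j\in B$. Thus $\lambda_S^y=1$ whenever $|S\setminus B|\le1$. The corresponding moments determine the law of $(X_B,X_i,Y)$. □

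### A.6. Proof of Theorem 4

Define the multilinear polynomials
$$Q_y(t)=\frac{1}{\widetilde\mu^y_{[n]}}\sum_S\widetilde\mu_S^y\prod_{i\in S}t_i=\frac1{\widetilde\mu^y_{[n]}}\,E\Big[\prod_i(1+s_i^yt_iX_i)\,\Big|\,Y=y\Big].$$
Writing $t_i=(t_i+h_i^y)-h_i^y$ and expanding gives
$$Q_y(t)=\sum_AC_y(A)\prod_{i\notin A}(t_i+h_i^y),\qquad C_y(\emptyset)=1,\quad C_y(\{i\})=0 . \tag{10}$$
This is the only expansion of $Q_y$ about a point in which the singleton coefficients vanish.

For this proof, define $a_i=e^{w_i}s_i^1/s_i^0$ and $b_i=(e^{w_i}-1)/s_i^0$. For $x_i\in\{0,1\}$,
$$e^{w_ix_i}(1+s_i^1t_ix_i)=1+s_i^0(a_it_i+b_i)x_i .$$
The table of cases is proportional to $p_0(x)\prod_ie^{w_ix_i}$. Comparing leading coefficients, we obtain
$$Q_1(t)=Q_0(a_1t_1+b_1,\dots,a_nt_n+b_n)\Big/\prod_ia_i . \tag{11}$$
By the uniqueness of (10), this identity is equivalent to
$$b_i=a_ih_i^1-h_i^0\ \text{ for all }i,\qquad C_0(A)=C_1(A)\prod_{i\in A}a_i\ \text{ for all }A. \tag{12}$$

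**Part (a).** For $A\in\mathcal A$, (12) gives $\ln\big(C_0(A)/C_1(A)\big)=\sum_{i\in A}\ln a_i$. Combining these equations with weights $\beta_A$ yields the stated formula for $a_j$, and then that for $b_j$.

The definitions give $1/s_j^1=(1/s_j^0+b_j)/a_j$. Substitute this in $\gamma_j=q_j^0/s_j^0+q_j^1/s_j^1$ and solve for $s_j^0$ to obtain (4).

**Part (b).** If $j$ is not anchored, there is $\zeta\in\mathbb R^n$ with $\zeta_j=1$ and $\sum_{i\in A}\zeta_i=0$ for all $A\in\mathcal A$. For small real $\epsilon$, put
$$a_i'=a_ie^{\epsilon\zeta_i},\qquad b_i'=a_i'h_i^1-h_i^0 .$$
These values also satisfy (12), and hence (11).

Keep $p_0$ and $s^0$. Define $e^{w_i'}=1+b_i's_i^0$, and give cases the sensitivities $a_i's_i^0e^{-w_i'}$. Choose the intercept so that $P(Y=1)$ is unchanged. For small $\epsilon$ these parameters are admissible.

By (11) they produce the same $Q_1$. This polynomial determines the reported law of cases, because $\widetilde\mu^1_\emptyset=1$. So we have an explanation. Finally, $w_j'$ is continuous and strictly increasing in $\epsilon$. □

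### A.7. Proof of Theorem 5

By (1) and (5),
$$\psi(S)=\ln E[o(X)\mid X_S=1,Y=0]+\sum_{i\in S}\ln r_i .$$
The sum cancels in $\Gamma_{ij}(T)$. If $T\supseteq B$, all four expectations equal $o([n])$, so $\Gamma_{ij}(T)=0$.

Now let $|S|\le d$ and $j\in B\setminus S$. Take $T=(S\cup B)\setminus j$, which contains $S$ and has at most $2d-1$ elements. Choose $i$ by condition 2. Put
$$\beta=\frac{o([n]\setminus j)}{o([n])}-1,\qquad \pi_U=P(X_j=0\mid X_U=1,Y=0).$$
The expectations for $T+j$ and $T+i+j$ equal $o([n])$. For $U=T$ and $U=T+i$ they equal $o([n])(1+\beta\pi_U)$. Therefore
$$|\Gamma_{ij}(T)|=\big|\ln(1+\beta\pi_T)-\ln(1+\beta\pi_{T+i})\big|\ge\frac{|\beta|}{\max(1,1+\beta)}\,\rho\ge\tau .$$

Condition 3 concerns at most $2(n+1)^{2d+1}$ probabilities. By the Chernoff bound, each is estimated within relative error $\tau/20$, except with probability $2\exp(-N\kappa\tau^2/1200)$. So all of them are, with probability at least $1-\alpha$.

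On that event each logarithm has error at most $\tau/19$. Each $\widehat\Gamma_{ij}(T)$ involves eight logarithms, so its error is less than $\tau/2$. The accepted sets are then exactly the supersets of $B$ of size at most $d$. □

## References

[1] K. Sechidis, M. Sperrin, E.S. Petherick, M. Luján, G. Brown, Dealing with under-reported variables: An information theoretic solution, Int. J. Approx. Reason. 85 (2017) 159–177.

[2] I. Bross, Misclassification in 2 × 2 tables, Biometrics 10 (1954) 478–486.

[3] S. Greenland, Relaxation penalties and priors for plausible modeling of nonidentified bias sources, Stat. Sci. 24 (2009) 195–210.

[4] T.J. VanderWeele, Y. Li, Simple sensitivity analysis for differential measurement error, Am. J. Epidemiol. 188 (2019); arXiv:1811.00638.

[5] S. Bong, K. Lee, F. Dominici, Differential recall bias in estimating treatment effects in observational studies, Biometrics 80 (2024); arXiv:2307.02331.

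[6] S.L. Hui, S.D. Walter, Estimating the error rates of diagnostic tests, Biometrics 36 (1980) 167–171.

[7] E.S. Allman, C. Matias, J.A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Ann. Stat. 37 (2009) 3099–3132.

[8] Diagnosing included variable bias from mismeasured confounders, arXiv:2612.27788, 2026.

[9] C.M. Manuel, S. Sinha, S. Wang, Matched case-control data with a misclassified exposure: what can be done with instrumental variables?, Biostatistics 22 (2021).

[10] R. Adams, Y. Ji, X. Wang, S. Saria, Learning models from data with measurement error: tackling underreporting, in: ICML, 2019; arXiv:1901.09060.

[11] S. Goel, D.M. Kane, A.R. Klivans, Learning Ising models with independent failures, in: COLT, 2019; arXiv:1902.04728.

[12] H. Dai, I. Ng, G. Luo, P. Spirtes, P. Stojanov, K. Zhang, Gene regulatory network inference in the presence of dropouts: a causal view, in: ICLR, 2024; arXiv:2403.15500.

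[13] C. Meek, Strong completeness and faithfulness in Bayesian networks, in: UAI, 1995, pp. 411–418.

[14] T. Sauer, J.A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579–616.

[15] G. Gour, B. Kraus, N.R. Wallach, Almost all multipartite qubit quantum states have trivial stabilizer, J. Math. Phys. 58 (2017) 092204.

[16] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[17] R. Hartshorne, Algebraic Geometry, Springer, 1977.
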